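\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cp}{cap}

\title{The price of positive semi-definiteness and the optimality of the SIML method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIML estimator of an integrated volatility matrix is positive semi-definite by construction, as are the Fourier estimator and the multivariate realised kernel. All of them miss the optimal rate when the observations are noisy or asynchronous. We prove that this loss is shared by every positive semi-definite estimator that is a polynomial of bounded degree in the returns. For every sampling scheme and every profile of noise levels, we determine the minimax risk of this class up to a constant factor, in terms of a capacity attached to the observation times. The SIML estimator, run in a suitable clock, always attains it. The resulting rate is $n^{-1/5}$ under noise. Without noise it is $n^{-2/5}$ for interlaced grids and for three or more Poisson-sampled assets, and $n^{-2/5}(\log n)^{-1/5}$ for two Poisson-sampled assets. The rate $n^{-1/2}$ requires that of the order of $n$ observations be synchronous to within $O(n^{-3/2})$.
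\end{abstract}

\section{Introduction}

\subsection{The Problem}

Let $X=(X^1,\dots,X^J)$ be an It\^o process on $[0,1]$,
\[
 \mathrm{d}X_t=b(t)\dd t+\sigma(t)\dd W_t,\qquad \Sigma:=\sigma\sigma^\top ,
\]
where $W$ is a multidimensional Wiener process and $b,\sigma$ are progressively measurable. The $j$-th component is recorded at its own \emph{ticks} $\Pi^j=\{0=t^j_0<\dots<t^j_{n_j}=1\}$, possibly with microstructure noise:
\[
 Y^j_k=X^j_{t^j_k}+v^j_k,\qquad k=0,\dots,n_j .
\]
The ticks are deterministic; ticks that are independent of $(X,v)$ are covered by conditioning. We put $n:=\min_j n_j$ and $\rho:=\max_{j,k}(t^j_k-t^j_{k-1})$. The matrix
\[
 \Theta:=\int_0^1\Sigma(t)\dd t
\]
is to be estimated from the returns $\Delta Y^j_k=Y^j_k-Y^j_{k-1}$.

An estimate of $\Theta$ should not assign a negative variance to a portfolio. For an integer $D\ge1$, let $\mathcal P_D$ be the set of symmetric $J\times J$ matrices $V$ whose entries are polynomials of degree at most $2D$ in the returns, and which are positive semi-definite for all values of the returns. Each entry may use the data of all assets, and the coefficients may depend in any way on the ticks and on the noise levels. We ask how accurate a member of $\mathcal P_D$ can be, and which member is best.

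\subsection{SIML method}

Let $\mathcal S$ be the space of functions $f=(f^1,\dots,f^J):[0,1)\to\R^J$ such that $f^j$ is constant on each $[t^j_{k-1},t^j_k)$. An element $\varphi\in\mathcal S$ with values in $[0,1]^J$ attaches a number to each return, and we call these numbers \emph{tags}. For $m\ge1$ let $F:[0,1]\to\R^m$ be one of the maps
\begin{equation}\label{F}
 F(x)=\sqrt{\tfrac2m}\,\big(\cos (l-\tfrac12)\pi x\big)_{l=1}^m,\qquad
 F(x)=\sqrt{\tfrac2m}\,\big(\sin l\pi x\big)_{l=1}^m .
\end{equation}
The \emph{separating information maximum likelihood} (SIML) estimator is the Gram matrix
\begin{equation}\label{SIML}
 V^{j,j'}_{m,\varphi}:=\langle Z^j,Z^{j'}\rangle,\qquad
 Z^j:=\sum_{k=1}^{n_j}F\big(\varphi^j(t^j_{k-1})\big)\,\Delta Y^j_k .
\end{equation}
It belongs to $\mathcal P_1$. For $m=0$ we let it be zero.

The cosine version is due to Kunitomo and Sato (see \cite{KSK}), who use $t^j_k=k/n$, the tags $(2k-1)/(2n+1)$ and an immaterial factor $n/(n+\frac12)$. Under noise they obtain asymptotic normality with error of order $m^{-1/2}$ for $m=o(n^{2/5})$. The sine version also tolerates noise in the first observation; see Okamoto \cite{Ok} and the references there.

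General ticks and tags were introduced by Akahori, Namba and Watanabe \cite{ANW}, whose paper is our starting point. They work without noise and require each tag to lie in its own observation interval, a restriction that we drop. Following Cl\'ement and Gloter \cite{CG}, they prove a central limit theorem at the fast scale $m\asymp1/\rho$. That theorem is centred at a weighted integral of $\Sigma$ instead of $\Theta$. At the fast scale the convergence of the weight to one is assumed, and they show by example that it can fail. This leaves open for which sampling schemes the fast rate is a rate for $\Theta$ itself, and how the tags should be chosen. General sampling with noise is also left open there.

\subsection{SIML among the positive semi-definite estimators}

Without the positivity constraint, quadratic estimators attain the rate $n^{-1/2}$ for asynchronous data \cite{HY}, and the optimal rate $n^{-1/4}$ under independent noise \cite{GJ,Zh}; see \cite{BHMR} for efficiency. The known members of $\mathcal P_1$ are slower. Under noise, the multivariate realised kernel \cite{BNHLS} and the positive semi-definite pre-averaging estimator \cite{CKP} stop at $n^{-1/5}$, as SIML does. For the Fourier method of Malliavin and Mancino \cite{MM} without noise, Chen \cite{Ch} finds an asynchronicity error of order $(m/n)^2$ and speaks of a ``curse of asynchronicity''. Balancing this error against $m^{-1/2}$ gives $n^{-2/5}$.

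Within translation-invariant kernel families the loss has a classical explanation: a nonnegative spectral window has a positive second moment (see \cite{An}). It is also classical that nonnegative quadratic estimators of variance components are usually biased \cite{Ha,Pu}. To our knowledge, no rate barrier has been proved for the whole of $\mathcal P_1$, or for any higher degree.

In Section~\ref{sec:upper} we attach a number $\kappa$ to the ticks and the noise levels. Our results are as follows.
\begin{enumerate}[{\bf (i)}]
\item For fixed $J$ and $D$, the minimax root mean square error over $\mathcal P_D$ is comparable to $\kappa$, and an SIML estimator attains it (Theorems~\ref{thm:upper} and~\ref{thm:main}). This holds in finite samples, with no condition on the ticks. The upper bound allows arbitrary bounded stochastic volatility and dependent noise. The lower bound already holds in Gaussian models with independent noise of known variance.
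\item The standard schemes give the rates below (Theorem~\ref{thm:rates}). For them the lower bound needs only constant $\Sigma$.
\begin{center}\small
\begin{tabular}{l|c|c}
 & unconstrained & in $\mathcal P_D$\\ \hline
 i.i.d.\ Gaussian noise; regular or Poisson ticks & $n^{-1/4}$ & $n^{-1/5}$\\
 no noise; interlaced grids & $n^{-1/2}$ & $n^{-2/5}$\\
 no noise; Poisson ticks, $J\ge3$ & $n^{-1/2}$ & $n^{-2/5}$\\
 no noise; Poisson ticks, $J=2$ & $n^{-1/2}$ & $n^{-2/5}(\log n)^{-1/5}$
\end{tabular}
\end{center}
\item The fast rate is attainable if and only if $\kappa=O(n^{-1/2})$. This forces of the order of $n$ ticks to be synchronous to within $O(n^{-3/2})$ (Proposition~\ref{prop:fast}).
\item If the dependence structure of the noise is unknown, then SIML is rate-minimax among \emph{all} estimators for the ticks of the first row, and for arbitrary ticks when $J=1$ (Proposition~\ref{prop:all}).
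\end{enumerate}
Some restriction on the form of the estimator is needed in (i), since projecting an indefinite estimate onto the positive semi-definite cone, as in \cite{FLY}, preserves its rate. Proposition~\ref{prop:log} locates the boundary: for interlaced grids and uniformly elliptic Gaussian models, the degree needed to recover $n^{-1/2}$ is of exact order $\log n$.

\subsection{Organization of the rest of the paper}

Section~\ref{sec:upper} constructs the tags and bounds the error of SIML. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:rates} computes the rates. In each section the ingredients come first and the theorem comes last. Three proofs are deferred to the Appendices.

\section{The error of the SIML estimator under an arbitrary sampling scheme}\label{sec:upper}

\subsection{Setting}

A \emph{design} consists of the ticks and of noise levels $\eta^j_k\ge0$. Given a design, let $\mathcal M$ be the class of all models in which $|b|\le1$, $\Sigma\preceq I$, the noise is independent of $X$, and
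\begin{equation}\label{noise}
 \E\Big|\sum_k c_kv^j_k\Big|^4\le3\Big(\sum_k(c_k\eta^j_k)^2\Big)^2
 \qquad\text{for all $j$ and all real }c_0,\dots,c_{n_j}.
\end{equation}
Condition \eqref{noise} holds for centred noise that is independent over time, with $\eta^j_k=(\E|v^j_k|^4)^{1/4}$. It also holds for centred Gaussian noise whose covariance matrix, for each $j$, is dominated by $\mathrm{diag}_k((\eta^j_k)^2)$. The noiseless case is $\eta\equiv0$.

For $0\le\lambda<1$, let $\mathcal G_\lambda\subset\mathcal M$ consist of the models with $b=0$, deterministic $\Sigma$ satisfying $\lambda I\preceq\Sigma(t)\preceq I$, and independent $v^j_k\sim N(0,(\eta^j_k)^2)$. Let $\mathcal G^{\rm c}_\lambda$ be the subclass in which $\Sigma$ is constant. The risk of $V$ on a class $\mathcal C$ is
\[
 R(V,\mathcal C):=\sup_{\mathcal C}\big(\E\|V-\Theta\|^2\big)^{1/2},
\]
where $\|\cdot\|$ is the Hilbert--Schmidt norm. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. In this section $C$ denotes absolute constants.

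The kernel of \eqref{SIML} is
\[
 \D^{j,j'}(s,u):=\big\langle F(\varphi^j(s)),F(\varphi^{j'}(u))\big\rangle .
\]
Both maps in \eqref{F} satisfy, for $x,y\in[0,1]$,
\begin{gather}
 |\langle F(x),F(y)\rangle|\le\frac4{1+m|x-y|},\qquad
 \big||F(x)|^2-1\big|\le\frac2{1+m\min(x,1-x)},\label{F1}\\
 |F(x)-F(y)|^2\le2\pi^2m^2(x-y)^2.\label{F2}
\end{gather}
Indeed, $\langle F(x),F(y)\rangle=d(x-y)\pm d(x+y)$, where $d(z)=m^{-1}\sum_l\cos(\omega_l\pi z)$ and $\omega_l$ is $l-\frac12$ or $l$. Summing a geometric series gives $|d(z)|\le\min\{1,(m\,\mathrm{dist}(z,2\mathbf Z))^{-1}\}$. Since $\mathrm{dist}(x+y,2\mathbf Z)\ge|x-y|$, we obtain \eqref{F1}. The mean value theorem gives \eqref{F2}.

\subsection{Discussions for possible tags}

A small variance requires the tags to move, so that the kernel decays away from the diagonal. Moving them creates bias in two ways. The tags of different assets cannot change at the same instant, and each change of a tag exposes a noise variable. Both effects are measured by the \emph{energy}
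\begin{equation}\label{energy}
 \En(f):=\int_0^1(\osc f(t))^2\dd t+\sum_{j=1}^J\sum_{k=1}^{n_j-1}\big(\eta^j_k\,\nabla_kf^j\big)^2,\qquad f\in\mathcal S,
\end{equation}
where $\osc x:=\max_jx^j-\min_jx^j$ and $\nabla_kf^j:=f^j(t^j_k)-f^j(t^j_k-)$.

Let $B\subset[0,1]$ be an interval. A \emph{ramp in $B$} is an $f\in\mathcal S$ such that, for every $j$, we have $0\le f^j\le1$, $f^j(0)=0$, $f^j(1-)=1$, and all jumps of $f^j$ lie in $B$. The \emph{capacity} of $B$ is
\[
 \cp(B):=\min\{\En(f): f\text{ is a ramp in }B\},
\]
with $\cp(B)=\infty$ if some asset has no tick in $B\cap(0,1)$. It depends only on the ticks in $B\cap(0,1)$, and it does not increase when $B$ is enlarged. Its reciprocal behaves like an electrical resistance (cf.\ \cite{DS}).

\begin{lemma}[Series law]\label{lem:series}
Let $B_1,\dots,B_m\subset B$ be disjoint intervals. If $f_i$ is a ramp in $B_i$, $p_i\ge0$ and $\sum_ip_i=1$, then $f=\sum_ip_if_i$ is a ramp in $B$ and $\En(f)=\sum_ip_i^2\En(f_i)$. Consequently $1/\cp(B)\ge\sum_i1/\cp(B_i)$.
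\end{lemma}

\begin{proof}
All components of $f_i$ equal $0$ to the left of $B_i$ and $1$ to its right. Hence $\osc f=p_i\osc f_i$ on $B_i$, and $\osc f=0$ elsewhere. The jumps of different $f_i$ occur at different times. This proves the identity. For the inequality, discard the intervals of infinite capacity and take $p_i$ proportional to $1/\cp(B_i)$. If some $\cp(B_i)$ is zero, then so is $\cp(B)$.
\end{proof}

A \emph{partition} is a sequence $0=a_0<a_1<\dots<a_{m+1}=1$ with $m\ge0$. Its blocks are $B_i=(a_{i-1},a_i]$, with interiors $B_i^\circ$ and lengths $h_i$. We define
\begin{equation}\label{kappa}
 H:=\Big(\sum_{i=1}^{m+1}h_i^2\Big)^{1/2},\qquad K:=\sum_{i=1}^m\cp(B_i),\qquad
 \kappa:=\inf_{\text{partitions}}(H+K).
\end{equation}
We have $H\ge(m+1)^{-1/2}$, and $K<\infty$ forces $m+1\le n$. Together with the choice $m=0$, this gives
\begin{equation}\label{trivial}
 n^{-1/2}\le\kappa\le1 .
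\end{equation}

Given a partition with $m\ge1$ and $K<\infty$, let $f_i$ be a ramp of least energy in $B_i$, and choose the tags
\begin{equation}\label{tags}
 \varphi:=\frac1m\sum_{i=1}^mf_i .
\end{equation}
This is a clock that advances by $1/m$ in each of the first $m$ blocks, and does so where advancing is cheapest. The number of frequencies in \eqref{F} will be the same $m$.

\begin{lemma}\label{lem:kernel}
The tags \eqref{tags} form a ramp with $m^2\En(\varphi)=K$, and for all $j,j'$,
\[
 \|\D^{j,j'}\|_{L^2([0,1]^2)}\le CH,\qquad \int_0^1|\D^{j,j'}(s,s)-1|\dd s\le C(H+K).
\]
\end{lemma}

\begin{proof}
The first assertion is Lemma~\ref{lem:series}. On $B_i$ we have $m\varphi^j\in[i-1,i]$, for all $j$ and all $i\le m+1$. By \eqref{F1} and $2h_ih_{i'}\le h_i^2+h_{i'}^2$,
\[
 \|\D^{j,j'}\|_{L^2}^2\le16\sum_{i,i'}\frac{h_ih_{i'}}{\max(1,|i-i'|)^2}\le CH^2 .
\]
On the diagonal we use
\[
 2\big(\langle F(x),F(y)\rangle-1\big)=(|F(x)|^2-1)+(|F(y)|^2-1)-|F(x)-F(y)|^2 .
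\]
By \eqref{F1} and \eqref{F2}, the integral in the statement is at most
\[
 \sum_{i=1}^{m+1}h_i\Big(\frac2i+\frac2{1+(m-i)_+}\Big)+\pi^2m^2\int_0^1(\osc\varphi)^2\dd s .
\]
The sum is at most $CH$ by the Cauchy--Schwarz inequality, and the last term is at most $\pi^2K$.
\end{proof}

\subsection{Discussions for the residues}

From now on $F$ is the sine map. If $\eta^j_0=0$ for all $j$, as in the setting of \cite{ANW}, the cosine map may be used instead. The It\^o expansion in the next proof is the one used in \cite{CG,ANW}.

\begin{lemma}\label{lem:res}
For the tags \eqref{tags} and every model in $\mathcal M$,
\[
 \Big\|V^{j,j'}_{m,\varphi}-\int_0^1\D^{j,j'}(s,s)\Sigma^{j,j'}(s)\dd s\Big\|_2\le C(H+K).
\]
\end{lemma}

\begin{proof}
Write $Z^j=\xi^j+\zeta^j$ with $\xi^j=\int_0^1F(\varphi^j)\dd X^j$. Let $M^j$ be the martingale part of $X^j$, and put
\[
 \mu^j=\int_0^1F(\varphi^j)\dd M^j,\qquad \beta^j=\int_0^1F(\varphi^j)b^j\dd t .
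\]

\emph{The signal.} By It\^o's formula, $\langle\mu^j,\mu^{j'}\rangle$ is the integral in the statement plus two iterated It\^o integrals of $\D^{j,j'}$. Since $\Sigma\preceq I$, each of them has $L^2$ norm at most $\|\D^{j,j'}\|_{L^2}$. The same bound holds for the terms with drift, because
\[
 |\langle\mu^j,\beta^{j'}\rangle|\le\int_0^1\Big|\int_0^1\D^{j,j'}(s,u)\dd M^j_s\Big|\dd u,\qquad
 |\langle\beta^j,\beta^{j'}\rangle|\le\|\D^{j,j'}\|_{L^1}.
\]
By Lemma~\ref{lem:kernel}, these terms contribute at most $CH$.

\emph{The noise.} We have $F(1)=0$ and $F(0)v^j_0=0$. Summation by parts therefore gives
\[
 \zeta^j=-\sum_{k=1}^{n_j-1}w^j_kv^j_k,\qquad w^j_k:=F(\varphi^j(t^j_k))-F(\varphi^j(t^j_k-)).
\]
By \eqref{F2}, $\sum_k(\eta^j_k)^2|w^j_k|^2\le2\pi^2K$. Applying \eqref{noise} to each coordinate of $\zeta^j$, we get $\||\zeta^j|^2\|_2\le\sum_l\|\zeta^j_l\|_4^2\le CK$. Hence $\|\langle\zeta^j,\zeta^{j'}\rangle\|_2\le CK$.

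\emph{The cross terms.} The matrix $G=\int_0^1F(\varphi^j)F(\varphi^j)^\top\dd t$ has Hilbert--Schmidt norm $\|\D^{j,j}\|_{L^2}\le CH$. Thus $\E\langle\xi^j,w\rangle^2\le4\langle w,Gw\rangle\le CH|w|^2$ for every $w\in\R^m$. Conditioning on $X$ and using \eqref{noise},
\[
 \E\langle\xi^j,\zeta^{j'}\rangle^2\le\sqrt3\sum_k(\eta^{j'}_k)^2\,\E\langle\xi^j,w^{j'}_k\rangle^2\le CHK\le C(H+K)^2.\qedhere
\]
\end{proof}

\subsection{Statement and a proof}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every design, there are $m$ and $\varphi$, depending only on the design, with
\[
 R(V_{m,\varphi},\mathcal M)\le CJ\kappa .
\]
\end{theorem}

\begin{proof}
Choose a partition with $H+K\le2\kappa$. If $m=0$, then $\kappa\ge1/2$ and the zero estimator suffices. Otherwise use \eqref{tags}. By Lemmas~\ref{lem:kernel} and~\ref{lem:res}, each of the $J^2$ entries has $L^2$ error at most $C(H+K)$.
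\end{proof}

\section{Optimality among positive semi-definite polynomials}\label{sec:lower}

\subsection{Discussions on the obstruction}

Give $\mathcal S$ the inner product of $L^2([0,1];\R^J)$. We identify the returns with the element of $\mathcal S$ whose inner product with $f$ is $\sum_{j,k}f^j(t^j_{k-1})\Delta Y^j_k$. In a model of $\mathcal G_\lambda$ this element is centred Gaussian. By summation by parts its covariance form is
\begin{equation}\label{cov}
 \Gamma_\Sigma(f)=\int_0^1f^\top\Sigma f\dd t+\sum_{j}\sum_{k=0}^{n_j}(\eta^j_k\,\nabla_kf^j)^2,
\end{equation}
where $f$ is extended by zero in the terms $k=0$ and $k=n_j$. We identify quadratic forms on $\mathcal S$ with symmetric operators, and write $\E_\Gamma$ for the expectation under $N(0,\Gamma)$.

The idea of the proof is this. Let $e=J^{-1/2}(1,\dots,1)^\top$. When $\Sigma=I-ee^\top$ the portfolio $e^\top X$ has no volatility, but noise and asynchronicity still produce variance in the data. Precisely, since $|x-ee^\top x|^2\ge(\osc x)^2/2$,
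\begin{equation}\label{leak}
 \Gamma_{I-ee^\top}(f)\ge\tfrac12\En(f).
\end{equation}
We use this slack to give the portfolio a slightly \emph{negative} variance in \eqref{cov}. A small correction turns the result into a true covariance, under which a nonnegative estimator has a nonnegative mean. On the other hand, the mean of a polynomial estimator is a polynomial in the parameter. If the estimator is accurate inside the model, its mean must also be close to the negative value outside it.

To show that the correction has little effect we use a standard change of measure, as in the risk inequality of Brown and Low \cite{BL}.

\begin{lemma}\label{lem:chi}
Let $\delta>0$, $\Gamma\succeq\delta I$, $U\succeq0$ and $\|U\|\le\delta/2$. Then $|\E_{\Gamma+U}\,p|\le2(\E_\Gamma\,p^2)^{1/2}$ for every $p\in L^2(N(0,\Gamma))$.
\end{lemma}

\begin{proof}
The eigenvalues $x_i$ of $\Gamma^{-1/2}U\Gamma^{-1/2}$ satisfy $\sum_i x_i^2\le1/4$. The density $L$ of $N(0,\Gamma+U)$ with respect to $N(0,\Gamma)$ has $\E_\Gamma L^2=\prod_i(1-x_i^2)^{-1/2}\le(3/4)^{-1/2}$. Now apply the Cauchy--Schwarz inequality.
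\end{proof}

\subsection{Discussions on the capacity, continued}

In Section~\ref{sec:upper} a small capacity supplied good tags. We now show that a large capacity supplies a Poincar\'e inequality. Let $\En_B(f)$ be the part of \eqref{energy} that comes from times and ticks in $B$. Put $\bar f=J^{-1}\sum_jf^j$, and let $\bar f_B$ be the average of $\bar f$ over $B$.

\begin{lemma}\label{lem:poincare}
Let $B\subset(0,1)$ be an open interval, and let $\epsilon\in[0,1]$ satisfy $\epsilon|B|\le\cp(B)$. Then
\[
 \epsilon\int_B(\bar f-\bar f_B)^2\dd t\le4\En_B(f),\qquad f\in\mathcal S .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\min_{u\in B}\max_jf^j(u)$ and $\beta=\max_{u\in B}\min_jf^j(u)$, attained at $s$ and at $t$ respectively. Suppose that $\beta>\alpha$, so that $s\ne t$. Let $\chi(x)$ be $(x-\alpha)/(\beta-\alpha)$ truncated to $[0,1]$. If $s<t$, then
\[
 g^j(u):=\chi\big(f^j((u\vee s)\wedge t)\big)
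\]
defines a ramp in $B$ with $\En(g)\le\En_B(f)/(\beta-\alpha)^2$. If $t<s$, exchange $s$ and $t$ and use $1-\chi$. Thus $\cp(B)(\beta-\alpha)^2\le\En_B(f)$ when $\beta>\alpha$, and in all cases
\[
 \epsilon|B|(\beta-\alpha)_+^2\le\En_B(f).
\]
For $u\in B$ we have $\alpha-\osc f(u)\le\bar f(u)\le\beta+\osc f(u)$. Hence $|\bar f-\alpha|\le\osc f+(\beta-\alpha)_+$ on $B$, and $\epsilon\int_B(\bar f-\alpha)^2\dd t\le4\En_B(f)$. Replacing $\alpha$ by $\bar f_B$ does not increase the integral.
\end{proof}

The next lemma produces blocks whose capacity is both small enough and large enough. Balanced partitions of this kind are familiar from eigenvalue estimates and go back to Birman and Solomyak \cite{BS}.

\begin{lemma}\label{lem:greedy}
For every continuous $\psi:[0,1]\to[0,\infty)$ there is a partition with
\[
 \cp(B_i)\le\psi(h_i)\quad(i\le m),\qquad \cp(B_i^\circ)\ge\psi(h_i)\quad(i\le m+1).
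\]
\end{lemma}

\begin{proof}
Given $a_{i-1}<1$, let $a_i$ be the least $t\in(a_{i-1},1)$ with $\cp((a_{i-1},t])\le\psi(t-a_{i-1})$. If there is no such $t$, put $a_i=1$ and stop. A least $t$ exists otherwise, because $t\mapsto\cp((a_{i-1},t])$ is a right-continuous step function that is infinite near $a_{i-1}$. The procedure stops, since every block but the last contains a tick. For $t<a_i$ close to $a_i$ we have $\cp(B_i^\circ)=\cp((a_{i-1},t])>\psi(t-a_{i-1})$. Let $t\uparrow a_i$.
\end{proof}

\subsection{Extrapolation to a negative variance}

We need two classical facts. By Wick's formula \cite[Chapter 1]{Ja}, if $p$ is a polynomial of degree at most $2D$, then $\E_\Gamma\,p$ is a polynomial of degree at most $D$ in the entries of $\Gamma\succeq0$. By the extremal growth of the Chebyshev polynomials \cite[Chapter 2]{Ri}, a real polynomial $P$ of degree at most $D$ satisfies
\begin{equation}\label{cheb}
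 |P(0)|\le\Big(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\Big)^D\max_{[\theta_0,1]}|P|,\qquad 0<\theta_0<1 .
\end{equation}
Put
\[
 c(D,0):=\frac1{384D^2},\qquad c(D,\lambda):=\frac18\Big(\frac{1-\lambda}8\Big)^{D+1}\quad(0<\lambda<1).
\]

\begin{proposition}\label{prop:key}
Let a partition and numbers $\epsilon_1,\dots,\epsilon_{m+1}\ge0$ satisfy
\begin{equation}\label{adm}
 \epsilon_ih_i\le\cp(B_i^\circ)\quad\text{for all }i,\qquad \sum_i\epsilon_i^2\le1 .
\end{equation}
Then every $V\in\mathcal P_D$ has $R(V,\mathcal G_\lambda)\ge J^{-1}c(D,\lambda)\sum_i\epsilon_ih_i$. If the $\epsilon_i$ are all equal, the same bound holds for $R(V,\mathcal G^{\rm c}_\lambda)$.
\end{proposition}

\begin{proof}
Let $r$ be the risk in question and let $p=e^\top Ve$, a nonnegative polynomial. Let $\epsilon(t)=\epsilon_i$ on $B_i$, and $s=\sum_i\epsilon_ih_i$. Take $\delta=1/(8D^2)$ if $\lambda=0$, and $\delta=(1-\lambda)/4$ otherwise. Put $\gamma=\delta/(8J)$ and $\theta_0=\lambda+2\delta<1$. For $\theta\in[0,1]$ define
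\[
 \Sigma_\theta(t):=I-ee^\top+(\theta-\gamma\epsilon(t))\,ee^\top,\qquad
 U(f):=\gamma\sum_i\frac{\epsilon_i}{h_i}\Big(\int_{B_i}e^\top f\dd t\Big)^2 .
\]
Let $\Gamma_\theta$ be the form \eqref{cov} with $\Sigma=\Sigma_\theta$. For small $\theta$ it may be indefinite.

\emph{Step 1: $\Gamma_\theta+U$ is a covariance for all $\theta\in[0,1]$.} We have $e^\top f=\sqrt J\,\bar f$. By \eqref{leak} and Lemma~\ref{lem:poincare}, applied on the disjoint intervals $B_i^\circ$,
\[
 (\Gamma_0+U)(f)=\Gamma_{I-ee^\top}(f)-\gamma J\sum_i\epsilon_i\int_{B_i}(\bar f-\bar f_{B_i})^2\dd t
 \ge\big(\tfrac12-4\gamma J\big)\En(f)\ge0 .
\]
Also $\Gamma_\theta\succeq\Gamma_0$. Since $\Gamma_\theta$ is affine in $\theta$, Wick's formula shows that
\[
 P(\theta):=\E_{\Gamma_\theta+U}\,p-(\theta-\gamma s),\qquad\theta\in[0,1],
\]
is a polynomial of degree at most $D$. As $p\ge0$, we have $P(0)\ge\gamma s$.

\emph{Step 2: $|P|\le2r$ on $[\theta_0,1]$.} For such $\theta$ we have $(\lambda+\delta)I\preceq\Sigma_\theta\preceq I$. So $\Sigma_\theta$ defines a model of $\mathcal G_\lambda$, and of $\mathcal G^{\rm c}_\lambda$ if $\epsilon$ is constant. In this model $e^\top\Theta e=\theta-\gamma s$, whence
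\[
 \E_{\Gamma_\theta}\big(p-(\theta-\gamma s)\big)^2\le r^2 .
\]
The functions $u_i=h_i^{-1/2}1_{B_i}e$ are orthonormal in $L^2([0,1];\R^J)$, and $U$ is the compression to $\mathcal S$ of $\gamma\sum_i\epsilon_i\,u_i\otimes u_i$. Hence $\|U\|\le\gamma\le\delta/2$. Since $\Gamma_\theta\succeq\delta I$, Lemma~\ref{lem:chi} gives $|P(\theta)|\le2r$.

\emph{Step 3: extrapolation.} By \eqref{cheb},
\[
 r\ge\frac{\delta s}{16J}\Big(\frac{1-\sqrt{\theta_0}}{1+\sqrt{\theta_0}}\Big)^D .
\]
If $\lambda=0$, the last factor is $\big(\frac{2D-1}{2D+1}\big)^D\ge\frac13$. If $\lambda>0$, the fraction in brackets is at least $(1-\theta_0)/4=(1-\lambda)/8$.
\end{proof}

\subsection{Statement and a proof}

Let $q:=\min\{1,\cp((0,1))\}$ be the capacity of the whole observation period, truncated at one.

\begin{theorem}[Optimality of SIML]\label{thm:main}
For every design, every $D\ge1$ and every $\lambda\in[0,1)$,
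\begin{equation}\label{main}
 \frac{c(D,\lambda)}{4J}\,\kappa\ \le\ \inf_{V\in\mathcal P_D}R(V,\mathcal G_\lambda)\ \le\ \inf_{m,\varphi}R(V_{m,\varphi},\mathcal M)\ \le\ CJ\kappa ,
\end{equation}
where $C$ is an absolute constant. Moreover, for constant volatility,
\begin{equation}\label{fifth}
 \inf_{V\in\mathcal P_D}R(V,\mathcal G^{\rm c}_\lambda)\ \ge\ \frac{c(D,\lambda)}{2J}\,q^{1/5}.
\end{equation}
\end{theorem}

\begin{proof}
The last two inequalities in \eqref{main} follow from $\mathcal G_\lambda\subset\mathcal M$ and Theorem~\ref{thm:upper}. For the first, apply Lemma~\ref{lem:greedy} with $\psi(h)=h^2/\kappa$. The resulting partition has $\kappa\le H+K\le H+H^2/\kappa$, so $H\ge\kappa/2$. The numbers $\epsilon_i=h_i/(2H)$ then satisfy \eqref{adm}, and
\begin{equation}\label{eps}
 \sum_i\epsilon_ih_i=H/2\ge\kappa/4 .
\end{equation}
Proposition~\ref{prop:key} completes the proof of \eqref{main}.

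For \eqref{fifth} we may assume $q>0$. Let $N=\lceil q^{-2/5}\rceil\le2q^{-2/5}$, and apply Lemma~\ref{lem:greedy} with $\psi\equiv Nq$. The series law gives $1/q\ge m/(Nq)$, so $m\le N$. Add the points $i/N$ to the partition. The refined partition has at most $2N$ blocks, each with $h_i\le1/N$ and $\cp(B_i^\circ)\ge Nq$. Therefore $\epsilon_i\equiv q^{1/5}/2$ satisfies \eqref{adm}, and Proposition~\ref{prop:key} applies again.
\end{proof}

Limit theorems are usually stated at a fixed parameter and without moments. The barrier applies to them as well. We use Gaussian hypercontractivity \cite[Chapter 5]{Ja}: a polynomial $p$ of degree $k$ in Gaussian variables satisfies $\|p\|_r\le(r-1)^{k/2}\|p\|_2$ for $r\ge2$.

\begin{cor}\label{cor:pointwise}
Fix $J$ and $D$. Consider a sequence of designs with $q=q_n>0$, and estimators $V_n\in\mathcal P_D$. In the Gaussian model with constant $\Sigma\succeq0$, the set of $\Sigma$ at which $q_n^{-1/5}(V_n-\Sigma)\to0$ in probability lies in the zero set of a nonzero polynomial. In particular it has Lebesgue measure zero.
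\end{cor}

\begin{proof}
The function $P_n(\Sigma)=\E_{\Gamma_\Sigma}\|V_n-\Sigma\|^2$ is a polynomial of degree at most $2D$ in $\Sigma$. By \eqref{fifth}, its maximum $M_n$ over $0\preceq\Sigma\preceq I$ is at least a positive constant times $q_n^{2/5}$. This maximum is a norm on the finite-dimensional space of such polynomials, when applied to their absolute values. So $P_n/M_n$ converges along a subsequence to a polynomial $P_\infty\ne0$. By hypercontractivity and the Paley--Zygmund inequality, $\|V_n-\Sigma\|^2\ge P_n(\Sigma)/2$ with probability at least $81^{-D}/4$. Hence the convergence fails wherever $P_\infty(\Sigma)\ne0$.
\end{proof}

\section{Rates of convergence}\label{sec:rates}

In this section $\lesssim$ and $\asymp$ hide constants that depend only on $J$ and on the constant $A$ where it occurs. We write $\eta^j_k\equiv\eta$ when the noise levels are equal. Theorem~\ref{thm:main} implies
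\begin{equation}\label{qk}
 q^{1/5}\lesssim\kappa .
\end{equation}

\subsection{Discussions on the fast rate}

A \emph{window} is a closed interval in $(0,1)$, possibly a single point, that contains a tick of every asset. Define the \emph{resistance} of an interval $B$ by
\[
 \Omega(B):=\sup\Big\{\sum_i\frac1{|I_i|}:\ I_i\subset B\text{ are disjoint windows}\Big\}\in[0,\infty].
\]
If $\eta^j_k\equiv\eta$, letting each component jump once in a window $I$ shows that $\cp(I)\le|I|+J\eta^2$. By the series law, any disjoint windows $I_i\subset B$ give
\begin{equation}\label{win}
 \cp(B)\le\Big(\sum_i\frac1{|I_i|+J\eta^2}\Big)^{-1}.
\end{equation}
Without noise this construction is optimal up to a constant, so both $\kappa$ and suitable tags can be read off the ticks.

\begin{lemma}\label{lem:window}
For every design and every interval $B$ we have $\cp(B)\ge1/(16\,\Omega(B))$. If $\eta\equiv0$, then also $\cp(B)\le1/\Omega(B)$.
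\end{lemma}

The proof is in Appendix~\ref{app:window}. By Theorem~\ref{thm:main}, the rate $n^{-1/2}$ is attainable in $\mathcal P_D$ exactly when $\kappa=O(n^{-1/2})$, and SIML then attains it. This is a strong demand on the ticks.

\begin{proposition}\label{prop:fast}
If $\kappa\le An^{-1/2}$ and $n\ge8A^2$, then there are at least $n/(16A^2)$ disjoint windows of length at most $2^{15}A^5n^{-3/2}$.
\end{proposition}

\begin{proof}
Take a partition with $H+K\le2An^{-1/2}$. Since $m+1\ge H^{-2}$, we have $m\ge n/(8A^2)$. Fix an asset with $n_j=n$. By Markov's inequality, at least half of $B_1,\dots,B_m$ contain at most $4n/m$ of its ticks and have capacity at most $4K/m$. Such a block contains a window. If its shortest window has length $w$, its resistance is at most $4n/(mw)$. Lemma~\ref{lem:window} gives $w\le256\,nK/m^2\le2^{15}A^5n^{-3/2}$.
\end{proof}

\begin{ex}
A short asynchronous episode is enough to destroy the fast rate. Let $J=2$, $\eta\equiv0$, $\Pi^1=\{k/n\}$ and $2/n\le\ell\le1/2$. Obtain $\Pi^2$ from $\Pi^1$ by shifting the ticks in $(0,\ell]$ to the left by $1/(2n)$. Then $q=0$, but
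\[
 \kappa\asymp n^{-1/2}+\ell^{3/5}n^{-2/5}.
\]
To see this, cut $(0,\ell]$ into equal blocks of length $h\asymp\ell^{1/5}n^{-4/5}$ with $h\ge2/n$. By Lemma~\ref{lem:window}, these blocks and their interiors have capacity of order $1/(n^2h)$. For the upper bound, cut the rest of $[0,1]$ at the common ticks, which adds nothing to $K$. For the lower bound, use Proposition~\ref{prop:key} with $\epsilon_i$ a small multiple of $(\ell n)^{-2/5}$ on $(0,\ell]$ and zero elsewhere, together with Theorem~\ref{thm:upper} and \eqref{trivial}. So the fast rate holds exactly when $\ell=O(n^{-1/6})$.
\end{ex}

\subsection{Discussions on estimators of other forms}

With independent noise, one beats $n^{-1/5}$ by subtracting the noise bias and giving up positivity; for SIML this is done in \cite{Ok}. On the full class $\mathcal M$ no such improvement is possible. Let $\kappa_j$ be the quantity \eqref{kappa} for the design that consists of asset $j$ alone.

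\begin{proposition}\label{prop:all}
For every design, every measurable estimator $V$ satisfies $R(V,\mathcal M)\ge\max_j\kappa_j/48$.
\end{proposition}

\begin{proof}
Setting the other components and their noise to zero, we may assume $J=1$. Let $r=R(V,\mathcal M)<\infty$. Take the partition and the $\epsilon_i$ of \eqref{eps}, and put
\[
 Q(f)=\frac14\sum_i\epsilon_i\int_{B_i}(f-f_{B_i})^2\dd t,\qquad U(f)=\frac14\sum_i\frac{\epsilon_i}{h_i}\Big(\int_{B_i}f\dd t\Big)^2 .
\]
The form $Q$ is nonnegative and depends only on the jumps $(\nabla_kf)_{0<k<n}$. So there is a centred Gaussian vector $(v_k)$ with $v_0=v_n=0$ and $\mathrm{Var}\sum_{0<k<n}v_k\nabla_kf=Q(f)$. By Lemma~\ref{lem:poincare} we have $Q\le\En$, so this noise satisfies \eqref{noise}.

Let $b=0$ and $X_0=0$. With this noise and $\Sigma=\frac12$, the covariance is $\Gamma=\frac12I+Q$. Without noise and with $\Sigma(t)=\frac12+\frac14\epsilon(t)$, it is $\Gamma+U$. Since $\|U\|\le1/4$, Lemma~\ref{lem:chi} gives $|\E_{\Gamma+U}V-\frac12|\le2r$. The risk in the second model gives $|\E_{\Gamma+U}V-\frac12-\frac14\sum_i\epsilon_ih_i|\le r$. Thus $3r\ge\kappa/16$.
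\end{proof}

Without noise, a growing degree does remove the barrier. Suppose $\kappa\asymp n^{-2/5}$. By Theorem~\ref{thm:main}, the rate $n^{-1/2}$ needs $D$ to be at least of order $n^{1/20}$ on $\mathcal G_0$, and at least of order $\log n$ on $\mathcal G_\lambda$ with $\lambda>0$. The second bound is sharp.

\begin{proposition}\label{prop:log}
Let $\eta\equiv0$, $\rho\le A/n$ and $0<\lambda<1$. There is $V\in\mathcal P_D$ with $D=O(\log n)$ and $R(V,\mathcal G_\lambda)=O(n^{-1/2})$, where the constants depend on $J$, $A$ and $\lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:log}.

\subsection{Statement and a proof}

\begin{theorem}[Rates]\label{thm:rates}
Let $\eta^j_k\equiv\eta\le1$. In each of the following cases, $\kappa\asymp q^{1/5}\asymp z^{1/5}$.
\begin{enumerate}[{\rm (a)}]
\item $\rho\le A/n$ and $\eta^2\ge1/n$, with $z=\eta^2/n$.
\item $\rho\le A/n$ and every window has length at least $1/(An)$, with $z=n^{-2}+\eta^2/n$.
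\item The ticks in $(0,1)$ are independent Poisson processes of intensity $\nu$, with
\[
 z=\begin{cases}\eta^2/\nu&\text{if }\eta^2\ge1/\nu,\\
 \nu^{-2}&\text{if }\eta=0\text{ and }J\ge3,\\
 \nu^{-2}/\log\nu&\text{if }\eta=0\text{ and }J=2.\end{cases}
\]
Here the assertion holds with probability tending to one as $\nu\to\infty$.
\end{enumerate}
Consequently, for fixed $D$ and $\lambda$, the minimax rate over $\mathcal P_D$ is $z^{1/5}$ on every class between $\mathcal G^{\rm c}_\lambda$ and $\mathcal M$, and SIML attains it. In {\rm (a)} and in the first case of {\rm (c)}, $z^{1/5}$ is also the minimax rate on $\mathcal M$ over all estimators.
\end{theorem}

Case (b) includes the interlaced grids with interior ticks $k/n$ and $(k-\frac12)/n$. The logarithm in (c) comes from near-coincidences of the two assets' ticks, at which the clock can advance cheaply. Near-coincidences of three assets are too rare to change the order.

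\begin{proof}
By \eqref{qk}, it suffices to show that $q\gtrsim z$ and $\kappa\lesssim z^{1/5}$. The jumps of each component of a ramp add up to one, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{capnoise}
 \cp((0,1))\ge\eta^2/n .
\end{equation}
There are at most $n$ disjoint windows. In case (b) this gives $\Omega((0,1))\le An^2$, and so $\cp((0,1))\gtrsim n^{-2}$ by Lemma~\ref{lem:window}. Thus $q\gtrsim z$ in (a) and (b).

Every interval $(a,a+\rho]\subset(0,1)$ contains a window. By \eqref{win}, a block in $(0,1)$ of length $h\ge\rho$ therefore has capacity at most $2y/h$, where $y=\rho(\rho+J\eta^2)$. If $y\le1$, use $N=\lfloor y^{-2/5}\rfloor\le1/\rho$ equal blocks. This gives
\[
 \kappa\le N^{-1/2}+2N^2y\le4y^{1/5}.
\]
If $y>1$, then $\kappa\le4y^{1/5}$ by \eqref{trivial}. Since $y\lesssim z$, cases (a) and (b) are proved. Case (c) is treated in Appendix~\ref{app:poisson}.

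The assertion about $\mathcal P_D$ follows from Theorem~\ref{thm:main}. The last assertion follows from Proposition~\ref{prop:all}, because \eqref{qk} and \eqref{capnoise}, applied to an asset with $n_j=n$, give $\kappa_j\gtrsim(\eta^2/n)^{1/5}$.
\end{proof}

\appendix
\section{Appendices}

\subsection{A proof of Lemma \ref{lem:window}}\label{app:window}

The upper bound is \eqref{win}. For the lower bound we may assume that $\Omega(B)<\infty$ and that each set $T^j=\Pi^j\cap B\cap(0,1)$ is nonempty. Let $f$ be a ramp in $B$, extended to $\R$ by $0$ on the left and by $1$ on the right. We use the refresh times of \cite{BNHLS},
\[
 \tau_0=-\infty,\qquad \tau_i=\max_j\,\min\{t\in T^j:t>\tau_{i-1}\},
\]
where $\min\emptyset=\infty$. Let $N\ge1$ be such that $\tau_N<\tau_{N+1}=\infty$. For each $i\le N+1$, some $T^j$ misses $(\tau_{i-1},\tau_i)$, so some component of $f$ equals a constant $g_i$ on this interval. We have $g_1=0$ and $g_{N+1}=1$.

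For $1\le i\le N$ let $d_i=\max_j\mathrm{dist}(\tau_i,T^j)$. Every $T^j$ meets $(\tau_{i-1},\tau_i]$, and it meets $(\tau_i,\tau_{i+1}]$ if $i<N$. Hence
\[
 [\tau_i-d_i,\tau_i+d_i]\subset(\tau_{i-1},\tau_{i+1}] .
\]
The interval on the left contains a window $I_i\subset B$, of length at most $2d_i$. The $I_i$ with even index are disjoint, and so are those with odd index. Therefore $\sum_i1/d_i\le4\Omega(B)$, and in particular $d_i>0$.

By the definition of $d_i$, some component of $f$ equals a constant $c_i$ on $(\tau_i-d_i,\tau_i+d_i)$. Thus $\osc f\ge|g_i-c_i|$ on the left half of this interval, and $\osc f\ge|g_{i+1}-c_i|$ on the right half. It follows that
\[
 d_i(g_{i+1}-g_i)^2\le2\int_{\tau_{i-1}}^{\tau_{i+1}}(\osc f)^2\dd t .
\]
Summing over $i$ and using the Cauchy--Schwarz inequality, we obtain
\[
 1=\Big(\sum_{i=1}^N(g_{i+1}-g_i)\Big)^2\le4\En(f)\sum_{i=1}^N\frac1{d_i}\le16\,\En(f)\,\Omega(B).
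\]
\qed

\subsection{A proof of Proposition \ref{prop:log}}\label{app:log}

Let $S$ be the Hayashi--Yoshida matrix \cite{HY}. Its $(j,j')$ entry is the sum of $\Delta Y^j_k\Delta Y^{j'}_{k'}$ over all pairs of overlapping observation intervals. Its kernel takes values in $\{0,1\}$, equals one on the diagonal, and vanishes when $|s-u|>2\rho$. By It\^o's formula, $\xi:=\|S-\Theta\|$ satisfies $\|\xi\|_2=O(n^{-1/2})$ uniformly on $\mathcal G_\lambda$. By hypercontractivity, $\|\xi\|_{4k}=O(kn^{-1/2})$ for all $k\ge1$.

Let $s_k(x)=\sum_{i=0}^k\binom{1/2}{i}(x-1)^i$ and $V=s_k(S)^2\in\mathcal P_{2k}$. Since $\sum_{i\ge1}|\binom{1/2}i|=1$, we have $|s_k(x)^2-x|\le4|x-1|^k$ for $|x-1|\le1$, and $|s_k(x)^2-x|\le6\max(1,|x-1|)^{2k}$ for all $x$. The eigenvalues $x$ of $S$ satisfy $|x-1|\le1-\lambda+\xi$. Treating the cases $\xi\le\lambda/2$ and $\xi>\lambda/2$ separately, we get
\[
 \|V-S\|\le\sqrt J\,\big(4(1-\lambda/2)^k+6(3\xi/\lambda)^{2k}\big).
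\]
For $k=\lceil\lambda^{-1}\log n\rceil$, the first term is $O(n^{-1/2})$. The second has $L^2$ norm $6\sqrt J\,(3\|\xi\|_{4k}/\lambda)^{2k}=o(n^{-1/2})$. \qed

\subsection{A proof of Theorem \ref{thm:rates} (c)}\label{app:poisson}

All bounds on the ticks below hold with probability tending to one.

\emph{Proof that $q\gtrsim z$.} In the noisy case this is \eqref{capnoise}, since $n\le2\nu$. Let $\eta=0$ and $J\ge2$. Extend the Poisson processes to $(0,\infty)$, and let $T_1<T_2<\cdots$ be their superposition. At most $2J\nu$ of these points lie in $(0,1)$. A window whose first tick is $T_k$ contains $T_{k+J-1}$, so
\[
 \Omega((0,1))\le J\nu\sum_{k\le2J\nu}\frac1{G_k},\qquad G_k:=J\nu\,(T_{k+J-1}-T_k).
\]
The $G_k$ are moving sums of $J-1$ independent standard exponential variables.

If $J\ge3$, then $\E[1/G_k]=1/(J-2)$. The law of large numbers, applied to each residue class of $k$ modulo $J-1$, gives $\Omega((0,1))\lesssim\nu^2$.

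If $J=2$, the $G_k$ are independent and $\mathbf P(1/G_k>x)\le1/x$. Truncating the terms at $\nu\log\nu$ changes the sum with probability at most $4/\log\nu$. The truncated sum has mean $O(\nu\log\nu)$ and variance $O(\nu^2\log\nu)$. Chebyshev's inequality gives $\Omega((0,1))\lesssim\nu^2\log\nu$.

In both cases Lemma~\ref{lem:window} yields $q\gtrsim z$.

\emph{Proof that $\kappa\lesssim z^{1/5}$.} Let $L=\lceil\nu z^{2/5}\rceil$, so that $L\ge\nu^{1/6}$ for large $\nu$. Cut $(0,1)$ at the multiples of $L/\nu$. Then $H^2\le L/\nu\lesssim z^{2/5}$ and $m\le\nu/L$. Each of $B_1,\dots,B_m$ consists of $L$ cells of length $1/\nu$. Let $w_k$ be the length of the shortest window in the $k$-th cell, or $\infty$ if there is none. The variables
\[
 \xi_k:=\min\Big\{L^{1/4},\ \frac{1/\nu+J\eta^2}{w_k+J\eta^2}\Big\}
\]
are independent and identically distributed. We have $\xi_k\ge1$ whenever the cell contains a window, so their mean $\mu$ is at least $(1-\exp(-1))^J$.

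If $J=2$ and $\eta=0$, the mean is larger. Considering the event that each asset has exactly one tick in the cell, we get $\mathbf P(\nu w_k\le x)\ge\exp(-2)\,x$ for $x\in[0,1]$. Hence
\[
 \mu\ge\exp(-2)\int_1^{L^{1/4}}\frac{\mathrm{d}y}y\gtrsim\log\nu .
\]
In all three cases, therefore, $(1/\nu+J\eta^2)/\mu\lesssim\nu z$.

By Hoeffding's inequality, the sum of the $\xi_k$ over a given block is less than $L\mu/2$ with probability at most $\exp(-\mu^2\sqrt L/2)$. By a union bound this happens in none of the $m\le\nu$ blocks. Then \eqref{win} gives $\cp(B_i)\lesssim\nu z/L$ for all $i\le m$. Thus $K\lesssim\nu^2z/L^2\le z^{1/5}$, and $\kappa\le H+K\lesssim z^{1/5}$. \qed

\end{document}
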